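# A short proof of the feasibility theorem for monotonic tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a real polynomial of degree less than $n$ with a positive leading coefficient. Taghavian proved that some stable monic polynomial $A$ of degree $n$ gives $B/A$ a non-negative impulse response exactly when a factorial rescaling of $B$ has no root in $[0,+\infty)$. This paper gives a short, self-contained proof of that theorem in full. Necessity is read off the identity $B/s^n=(B/A)(A/s^n)$, because a stable monic polynomial has positive coefficients. Sufficiency is a small perturbation of the coefficients of $B$. The proof needs no reduction to real or equal poles and no separate treatment of multiple roots.

**Index Terms.** Externally positive systems, Monotonic tracking, Pole placement, Stable polynomials.

## I. Introduction

Pole placement can move the poles of a linear plant, but it leaves the zeros where they are. The zeros therefore restrict the transients that a designer can obtain. One such restriction concerns step responses that have neither overshoot nor undershoot.

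### A. Monotonic tracking systems

A step response is non-decreasing precisely when the impulse response is non-negative. The pole-zero patterns with this property have been studied for a long time, for instance by Zemanian [1] and by Jayasuriya and Franchek [2]. Design methods are available with state feedback [3] and with output feedback [4]. A method based on a sufficient condition may fail on a solvable problem, so an exact test of solvability is of separate interest.

### B. The role of the plant zeros

When the controller order is unrestricted, Darbha [5] showed that real non-negative plant zeros are the only obstruction for two-parameter controllers. Taghavian [6, Theorem 1] settled the fixed-order question for controllers that add no closed-loop zeros and have high enough order for arbitrary pole placement. The answer is a root test on a rescaled numerator $\tilde B$.

The proof in [6] is the only earlier one known to us. It uses the characterizations of first- and second-order systems with non-negative impulse response to make the poles real, and then equal. It next computes the response for a repeated pole $\sigma$. Sufficiency follows from a continuity estimate in $\sigma$ that is uniform in time. Necessity splits into three cases. The hardest, in which $\tilde B$ touches zero without changing sign, requires an identity for a derivative with respect to $\sigma$.

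### C. Contributions

We give a simpler proof of the same theorem (Theorem 1 below), for every real numerator of degree $m<n$ with a positive leading coefficient. The new step is to move all $n$ poles to the origin at once, by multiplying $B(s)/A(s)$ by $A(s)/s^n$. In the time domain, this adds to the impulse response a positive combination of its own repeated integrals. The result is *strictly* positive, and it equals $t^{n-1}\tilde B(1/t)$. This observation replaces both the reduction to equal poles and the case analysis.

Several ingredients come from [6]: the polynomial $\tilde B$, the choice of a repeated pole near the origin for sufficiency, and the idea of changing poles by a positivity-preserving series connection. Our sufficiency argument is a shorter verification of the construction given there. No result of [6] is assumed.

### D. Organization

Section II sets up the problem. Section III contains the theorem and its entire proof. Section IV recovers some known consequences, whose proofs are in the Appendix, and Section V concludes.

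### E. Notation

A polynomial is *stable* if all its roots have negative real parts. The symbol $\mathfrak L^{-1}$ stands for Laplace inversion. For a polynomial $B$ and a real number $\varepsilon$, we write $B_\varepsilon(s)=B(s-\varepsilon)$.

## II. Monotonic tracking control

### A. Problem statement

We follow the setting of [6]. The plant $B_{\rm o}(s)/A_{\rm o}(s)$ is real, proper and non-zero. Here $A_{\rm o}$ is monic of degree $n_{\rm o}$, and $B_{\rm o}$ has degree $m$ and is coprime to $A_{\rm o}$. The input $U$, the reference $R$ and the output $Y$ are related by the controller
$$
G(s)U(s)=K_cR(s)-F(s)Y(s),
$$
where $K_c\in\mathbb R$ and $F,G$ are real polynomials of degree at most $n_c$. The closed-loop transfer function has the form
$$
H(s)=\frac{K_cB_{\rm o}(s)}{B_{\rm o}(s)F(s)+A_{\rm o}(s)G(s)}=\frac{B(s)}{A(s)},\tag{1}
$$
where $B=K_cB_{\rm o}$ and $A$ is monic of degree $n=n_c+n_{\rm o}$. Let $h=\mathfrak L^{-1}\{H\}$, and let $K$ be the leading coefficient of $B$.

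**Problem 1.** Choose $F$, $G$ and $K_c$ so that $A$ is stable, the step response of (1) is monotonic, and $H(0)=1$.

**Assumption 1.** $n_c\ge n_{\rm o}-1$, $n>m$ and $K>0$.

These are the controller assumptions of [6]. They allow us to write
$$
B(s)=\sum_{i=1}^n b_is^{n-i},\qquad A(s)=s^n+\sum_{i=1}^n a_is^{n-i}.\tag{2}
$$

### B. Problem objectives

Stability refers to all $n$ roots of $A$, including any that cancel against roots of $B$. The step response must go from $0$ to $1$, so it is monotonic exactly when $h(t)\ge0$ for all $t\ge0$. A transfer function with such an impulse response is called *externally positive*. The assumption $K>0$ loses nothing, since the Taylor series of $h$ begins with $Kt^{n-m-1}/(n-m-1)!$.

### C. An equivalent problem

The main theorem of [6] is stated for the following problem.

**Problem 2.** Given $B$ and $n$, find a stable monic polynomial $A$ of degree $n$ for which $H=B/A$ is externally positive.

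Allowing arbitrary complex poles gives no extra freedom. If $h$ is real, then $A(s)=B(s)/H(s)$ is real for large real $s$, so $A$ has real coefficients.

The next lemma is standard pole placement. It explains the interest of Problem 2 and is not used in Section III.

**Lemma 1** ([6, Lemma 2]). *Under Assumption 1, Problems 1 and 2 are either both feasible or both infeasible.*

*Proof.* A solution of Problem 1 yields one of Problem 2. Conversely, consider the linear map $(F,G)\mapsto B_{\rm o}F+A_{\rm o}G$, whose domain has dimension $2n_c+2$. By coprimeness, its kernel consists of the pairs $(A_{\rm o}Q,-B_{\rm o}Q)$ with $\deg Q\le n_c-n_{\rm o}$, and so has dimension $n_c-n_{\rm o}+1$. The rank is thus $n+1$, and every solution $A$ of Problem 2 is attained. Since $H(0)=\int_0^\infty h(t)\,dt>0$, a positive rescaling of $K_c$ gives $H(0)=1$. $\square$

## III. Feasibility

For a polynomial $P(s)=\sum_{i=1}^n c_is^{n-i}$ of degree less than $n$, define, as in [6],
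$$
\tilde P(x)=\sum_{i=1}^n\frac{c_i}{(i-1)!}\,x^{n-i}.\tag{3}
$$
Inverting $P(s)/s^n=\sum_i c_is^{-i}$ term by term gives
$$
\mathfrak L^{-1}\left\{\frac{P(s)}{s^n}\right\}(t)=\sum_{i=1}^n c_i\frac{t^{i-1}}{(i-1)!}=t^{n-1}\tilde P(1/t),\qquad t>0.\tag{4}
$$
So $\tilde B$ describes the impulse response obtained with every pole at the origin, a fact that is implicit in [6].

**Theorem 1** ([6, Theorem 1]). *Let $B$ be a real polynomial of degree $m<n$ with a positive leading coefficient. Then Problem 2 has a solution if and only if $\tilde B$ has no root in $[0,+\infty)$. In that case, $A(s)=(s+\varepsilon)^n$ is a solution for all sufficiently small $\varepsilon>0$.*

*Proof. If part:* Suppose $\tilde B$ has no root in $[0,+\infty)$. It has degree $m$ and a positive leading coefficient. Hence $\tilde B(x)/(1+x+\dots+x^m)$ is continuous and positive on $[0,+\infty)$ and has a positive limit at infinity, so it is bounded below by some $\mu>0$.

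For small $\varepsilon>0$, each of the $m+1$ coefficients of $\widetilde{B_\varepsilon}$ differs from the corresponding coefficient of $\tilde B$ by less than $\mu$. Therefore
$$
\widetilde{B_\varepsilon}(x)>\tilde B(x)-\mu(1+x+\dots+x^m)\ge0,\qquad x\ge0.\tag{5}
$$
Take $A(s)=(s+\varepsilon)^n$, so that $H(s-\varepsilon)=B_\varepsilon(s)/s^n$. By the shift rule and (4),
$$
h(t)=e^{-\varepsilon t}\,t^{n-1}\,\widetilde{B_\varepsilon}(1/t)>0,\qquad t>0.
$$
Thus $A$ solves Problem 2.

*Only if part:* Let $A$ solve Problem 2. Being real, monic and stable, $A$ is a product of linear and quadratic factors with positive coefficients. Hence every $a_i$ in (2) is positive. We invert the identity
$$
\frac{B(s)}{s^n}=H(s)\,\frac{A(s)}{s^n}=H(s)+\sum_{i=1}^n a_i\frac{H(s)}{s^i}
$$
using (4) and the convolution rule. For every $t>0$, this gives
$$
t^{n-1}\tilde B(1/t)=h(t)+\sum_{i=1}^n a_i\int_0^t\frac{(t-\tau)^{i-1}}{(i-1)!}\,h(\tau)\,d\tau.\tag{6}
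$$
The function $h$ is non-negative. It is also a non-zero exponential polynomial, hence analytic, so it does not vanish identically on any interval. Every integral in (6) is therefore positive, and $\tilde B>0$ on $(0,+\infty)$. Finally,
$$
(n-1)!\,\tilde B(0)=B(0)=A(0)H(0)=a_n\int_0^\infty h(t)\,dt>0.\qquad\square
$$

The reduction to real and equal poles [6, Lemma 4], on which the original proof rests, is now a consequence. If any solution exists, then $\tilde B$ passes the test, and so $(s+\varepsilon)^n$ is also a solution for small $\varepsilon>0$. The standing assumption of [6] that $B$ has no root in $[0,+\infty)$ was not needed.

## IV. Fundamental limitations

The results in this section are known, and Theorem 1 does not depend on them. Throughout, $B$ is real, of degree $m$, with a positive leading coefficient.

### A. The location of plant zeros

**Example 1** (One complex pair; cf. [6, Example 4]). Let $B(s)=(s-u)^2+v^2$ with $u\in\mathbb R$ and $v>0$, and let $n\ge3$. Then
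$$
(n-1)!\,\tilde B(x)=(n-1)(n-2)x^2-2(n-1)ux+u^2+v^2.
$$
This quadratic has discriminant $4(n-1)\big(u^2-(n-2)v^2\big)$, and its real roots, if any, have the sign of $u$. Problem 2 is thus feasible exactly when $u<v\sqrt{n-2}$.

The boundary case $u=v=1$, $n=3$ shows the role of strict positivity in (6). The impulse response of $B(s)/s^3$ is $(1-t)^2$, which is non-negative but vanishes at $t=1$. By (6), this zero rules out every stable denominator of degree three. This is the situation that needs the derivative computation in [6]. $\square$

### B. Controller order

As $n$ grows, a rescaled $\tilde B$ tends to $B$. This recovers the criterion of Darbha [5] in the setting of [6, Corollary 1].

**Corollary 1.** *Problem 2 is feasible for some $n>m$ if and only if $B$ has no root in $[0,+\infty)$. It is then feasible for all sufficiently large $n$.*

*Proof.* See Appendix A.

### C. Closed-loop decay rate

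A prescribed decay rate is handled by shifting the variable $s$, as in [6, Corollary 2].

**Corollary 2.** *Let $n>m$ and $\alpha\ge0$. Problem 2 has a solution with all roots in $\operatorname{Re}s<-\alpha$ if and only if $\widetilde{B_\alpha}$ has no root in $[0,+\infty)$. In that case, $(s+\alpha+\varepsilon)^n$ is such a solution for all sufficiently small $\varepsilon>0$.*

*Proof.* See Appendix B.

## V. Conclusion

Taghavian's feasibility test is a statement about the single system $B(s)/s^n$. If a stable externally positive design exists, then (6) forces the impulse response of that system to be strictly positive for $t>0$, and the static gain forces $B(0)>0$. Conversely, under these two conditions, positivity survives a small shift of the poles into the left half-plane. Both directions use only elementary properties of polynomials and of the Laplace transform.

## References

[1] A. H. Zemanian, "On the pole and zero locations of rational Laplace transformations of non-negative functions," *Proc. Amer. Math. Soc.*, vol. 10, pp. 868–872, 1959.

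[2] S. Jayasuriya and M. A. Franchek, "A class of transfer functions with non-negative impulse response," *J. Dyn. Syst. Meas. Control*, vol. 113, no. 2, pp. 313–315, 1991.

[3] L. Ntogramatzidis, J.-F. Trégouët, R. Schmid, and A. Ferrante, "A structural solution to the monotonic tracking control problem," arXiv:1412.1868, 2014.

[4] H. Taghavian, R. Drummond, and M. Johansson, "Logarithmically completely monotonic rational functions," arXiv:2302.08773, 2023.

[5] S. Darbha, "On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response," *Automatica*, vol. 39, no. 1, pp. 159–165, 2003.

[6] H. Taghavian, "Fundamental limitations of monotonic tracking systems," arXiv:2508.08844, 2025.

## Appendix

### A. Proof of Corollary 1

If $A$ solves Problem 2, then $B(x)=A(x)\int_0^\infty e^{-xt}h(t)\,dt>0$ for all $x\ge0$.

Conversely, suppose $B(s)=\sum_{k=0}^m\beta_ks^k$ has no root in $[0,+\infty)$. By (3),
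$$
(n-1)!\,\tilde B(x/n)=\sum_{k=0}^m\beta_kx^k\prod_{j=1}^k\left(1-\frac jn\right).
$$
The coefficients on the right tend to those of $B$ as $n\to\infty$. The argument for (5), with $B$ in place of $\tilde B$, shows that the right side is positive on $[0,+\infty)$ for all large $n$. Theorem 1 then gives feasibility. $\square$

### B. Proof of Corollary 2

The transfer function $H(s-\alpha)=B_\alpha(s)/A_\alpha(s)$ has impulse response $e^{\alpha t}h(t)$, so it is externally positive exactly when $H$ is. Moreover, $A_\alpha$ is stable exactly when all roots of $A$ lie in $\operatorname{Re}s<-\alpha$. Both claims follow from Theorem 1 applied to $B_\alpha$. $\square$
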